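\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sys}{\boldsymbol{S}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}

\title{A Short Proof of the Convergence Criterion for\\
Data-Driven Unknown Input Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the data-driven input estimator of Breukelman, Shinohara, Lee, and Sandberg for multiple-input multiple-output (MIMO) linear systems. For a minimal, left-invertible system, with noise-free, persistently exciting data and sufficiently long windows, they showed that the error dynamics is Schur stable exactly when all invariant zeros lie in the open unit disc. We give a short proof of this theorem under the same assumptions. We project one eigenvector of the error dynamics onto the inputs that produce zero output, and apply Pythagoras' theorem. If the eigenvalue has modulus at least one, the resulting identity shows that it is an invariant zero. The argument needs no inverse system and no matrix decomposition. Two examples illustrate the result.
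\end{abstract}

\section{Introduction}

The fundamental lemma \cite{willems} allows a controllable linear time-invariant (LTI) system to be represented by Hankel matrices of recorded signals. One use of this representation is left inversion, in which the input is recovered from the measured output. If the recent inputs are known, the next one can be computed exactly from data \cite{eun}. If they are not, earlier estimates must take their place, and the question becomes whether the initial error dies out.

Breukelman, Shinohara, Lee, and Sandberg \cite{source} answered this question for MIMO systems. They designed a constrained least-squares estimator and proved that it converges from every initialization precisely when the invariant zeros are stable. To our knowledge, theirs is the only proof of this theorem. It expresses the data through a state-space inverse of the system and uses four lemmas to embed the zero dynamics in the error dynamics. It then brings the error matrix to block triangular form and determines or bounds the spectrum of each diagonal block.

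Related stability results are known for scalar recursions. The extraneous roots of a minimum-norm linear predictor lie inside the unit circle \cite{kumaresan,usevich}, and Lee et al.\ \cite{lee} prove the corresponding statement for data-driven models formed one output at a time. In linear prediction, the minimum-phase property has a short proof from the orthogonality of the residual \cite{vaidyanathan}. We adapt that idea to an eigenvector of the MIMO error matrix. We also retain two ingredients of \cite{source}: the zero-output motions are invariant under a time shift, and a truncated shift cannot increase the norm.

The theorem and the estimator are due to \cite{source}. The contributions of this note are the following:
\begin{enumerate}
\item We prove the theorem from one elementary lemma and one identity, \eqref{eq:key} below. The only result from systems theory that we quote without proof is the fundamental lemma.
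\item We derive the exact-recovery criterion of \cite{source} from the same identity, and bound the eigenvalues that are not invariant zeros.
\end{enumerate}

\emph{Outline:}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} recalls the estimator and contains the proof. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

\emph{Notation:}
We write $\col(\cdot)$ for vertical stacking and $u_{i:j}:=\col(u_i,\dots,u_j)$. The Moore--Penrose inverse of $M$ is $M^\dagger$, so $MM^\dagger$ is the orthogonal projector onto $\im(M)$. Signals and subspaces are complex, with the standard inner product and norm $\|\cdot\|$, whereas system matrices and recorded data are real. A number $\lambda$ is \emph{stable} if $|\lambda|<1$, and a matrix is \emph{Schur stable} if all its eigenvalues are stable.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Model-based Setting}

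Let $\sys$ be the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $n$ states, $m$ inputs, and $p$ outputs. A \emph{trajectory} is a solution of \eqref{eq:sys} for $k\ge0$. Linear combinations and forward time shifts of trajectories are trajectories.

\begin{definition}
A number $\lambda\in\C$ is an \emph{invariant zero} of $\sys$ if some pair $(\xi,\mu)\neq0$ satisfies
\begin{equation}\label{eq:zero}
A\xi+B\mu=\lambda\xi,\qquad C\xi+D\mu=0.
\end{equation}
\end{definition}

\begin{assumption}\label{ass:sys}
The pair $(A,B)$ is controllable, the pair $(A,C)$ is observable, and $\sys$ is left invertible with delay $L_0$. The last condition means that $x_0=0$ and $y_{0:L_0}=0$ imply $u_0=0$.
\end{assumption}

As in \cite{source}, we fix window lengths $N\ge n$ and $L\ge L_0$ throughout. Every trajectory then satisfies
\begin{align}
u_{0:N-1}=0,\ \ y_{0:N-1}=0\ &\Longrightarrow\ x_0=0, \tag{O}\label{eq:O}\\
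x_0=0,\ \ y_{0:N+L}=0\ &\Longrightarrow\ u_{0:N}=0. \tag{I}\label{eq:I}
\end{align}
Here \eqref{eq:O} is observability. For \eqref{eq:I}, apply invertibility at $k=0,\dots,N$ in turn: $x_k=0$ gives $u_k=0$, and hence $x_{k+1}=0$.

\subsection{Data-Driven Setting}

Let $(u^d,y^d)$ be recorded from $\sys$ at times $0,\dots,T+N+L$. Let $U$ and $Y$ be the Hankel matrices with columns $u^d_{j:j+N+L}$ and $y^d_{j:j+N+L}$, $j=0,\dots,T$. Denote the first $mN$ rows of $U$ by $U_p$ and the next $m$ rows by $U_f$.

\begin{assumption}\label{ass:pe}
The input $u^d$ is persistently exciting of order $n+N+L+1$, that is, its Hankel matrix with this many block rows has full row rank.
\end{assumption}

\begin{lemma}[Fundamental lemma \cite{willems}]\label{lem:fl}
Under Assumptions~\ref{ass:sys} and~\ref{ass:pe}, the pairs $(u_{0:N+L},y_{0:N+L})$ arising from trajectories of $\sys$ are exactly the pairs $(Ug,Yg)$ with $g\in\C^{T+1}$.
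\end{lemma}

The complex form stated here follows from the real one by taking real and imaginary parts.

\section{Input Reconstruction with Unknown Initial Condition}
\label{sec:main}

\subsection{The Data-Driven Input Estimator}

The estimator of \cite{source} minimizes $\|U_pg-\hat u_{k-N:k-1}\|$ subject to $Yg=y_{k-N:k+L}$ and returns $\hat u_k=U_fg$. Let $\Pi:=I-Y^\dagger Y$ be the orthogonal projector onto $\ker(Y)$. In closed form, the estimator reads
\begin{equation}\label{eq:est}
\hat u_k=M_u\hat u_{k-N:k-1}+M_y\,y_{k-N:k+L},
\end{equation}
where
\[
M_u:=U_f\Pi(U_p\Pi)^\dagger,\qquad M_y:=(U_f-M_uU_p)Y^\dagger .
\]
The last $N$ estimation errors evolve by the block companion matrix $R$, defined for $v=\col(v_0,\dots,v_{N-1})\in\C^{mN}$ by
\[
Rv:=\col(v_1,\dots,v_{N-1},M_uv).
\]
We verify this in the proof of Corollary~\ref{cor:conv}.

\subsection{Convergence Analysis}

The last sentence of the following theorem is Theorem~1 of \cite{source}.

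\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sys} and~\ref{ass:pe} hold, with $N\ge n$ and $L\ge L_0$. Every invariant zero of $\sys$ is an eigenvalue of $R$, and every eigenvalue $\lambda$ of $R$ with $|\lambda|\ge1$ is an invariant zero of $\sys$. Hence $R$ is Schur stable if and only if all invariant zeros of $\sys$ are stable.
\end{theorem}

Its consequence for the estimator is Corollary~1 of \cite{source}.

\begin{corollary}\label{cor:conv}
Under the hypotheses of Theorem~\ref{thm:main}, the estimator \eqref{eq:est}
\begin{enumerate}
\item[(i)] is exact from its first update, for every initial estimate, if and only if $\sys$ has no nonzero invariant zero;
\item[(ii)] satisfies $\hat u_k-u_k\to0$, for every initial estimate, if and only if all invariant zeros of $\sys$ are stable.
\end{enumerate}
\end{corollary}

We call a trajectory \emph{silent} if $y_{0:N+L}=0$. Let $\Z\subseteq\C^{mN}$ be the space of input windows $u_{0:N-1}$ of silent trajectories. By Lemma~\ref{lem:fl}, $\Z=U_p\ker(Y)=\im(U_p\Pi)$.

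\begin{lemma}\label{lem:silent}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] For each $v\in\C^{mN}$, some silent trajectory satisfies $v-u_{0:N-1}\perp\Z$ and $u_N=M_uv$.
\item[(b)] Every silent trajectory satisfies $u_N=M_uu_{0:N-1}$.
\item[(c)] Every silent trajectory satisfies $u_{1:N}\in\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $g:=\Pi(U_p\Pi)^\dagger v$ lies in $\ker(Y)$, so Lemma~\ref{lem:fl} gives a silent trajectory with $u_{0:N+L}=Ug$. Then $u_N=U_fg=M_uv$, and $u_{0:N-1}=(U_p\Pi)(U_p\Pi)^\dagger v$ is the orthogonal projection of $v$ onto $\Z$.

(b) Applying (a) to $v=u_{0:N-1}\in\Z$ gives a silent trajectory with $u'_{0:N-1}=v$ and $u'_N=M_uv$. By \eqref{eq:O} and \eqref{eq:I}, applied to the difference of the two trajectories, $u_N=u'_N$.

(c) We use a standard recursion, cf.\ \cite[Ch.~7]{trentelman}. Let $\V_j$ be the space of initial states from which some input makes the first $j$ outputs zero. Then $\C^n=\V_0\supseteq\V_1\supseteq\cdots$, and
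\[
\V_{j+1}=\{\xi:\exists\mu,\ C\xi+D\mu=0,\ A\xi+B\mu\in\V_j\}.
\]
Once two consecutive spaces agree, all later ones do, so the chain is constant from $j=n$ on. Thus $x_0\in\V_{N+L+1}=\V_{N+L+2}$, and some trajectory has $x'_0=x_0$ and $y'_{0:N+L+1}=0$. Its shift by one step is silent, so $u'_{1:N}\in\Z$. By \eqref{eq:I}, applied to the difference, $u'_{1:N}=u_{1:N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the definition of $R$, a number $\lambda$ is an eigenvalue if and only if, for some $\mu\ne0$,
\begin{equation}\label{eq:eig}
M_uv=\lambda^N\mu,\quad\text{where } v=\col(\mu,\lambda\mu,\dots,\lambda^{N-1}\mu).
\end{equation}

Let $\lambda$ be an invariant zero, with $(\xi,\mu)\neq0$ as in \eqref{eq:zero}. The trajectory $x_k=\lambda^k\xi$, $u_k=\lambda^k\mu$ is silent. Hence $\mu\ne0$ by \eqref{eq:O}, and Lemma~\ref{lem:silent}(b) gives \eqref{eq:eig}.

Conversely, let \eqref{eq:eig} hold with $\mu\neq0$ and $|\lambda|\ge1$. Take the silent trajectory that Lemma~\ref{lem:silent}(a) assigns to $v$, and set
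\[
r_k:=\lambda^k\mu-u_k,\quad r:=r_{0:N-1},\quad w:=u_{1:N}-\lambda u_{0:N-1}.
\]
Then $r\perp\Z$ and $r_N=0$ by (a), and $w\in\Z$ by (c). Since
\begin{equation}\label{eq:shift}
r_{1:N}=\lambda r-w,
\end{equation}
Pythagoras' theorem gives $\|r\|^2-\|r_0\|^2=|\lambda|^2\|r\|^2+\|w\|^2$, that is,
\begin{equation}\label{eq:key}
\boxed{\;(1-|\lambda|^2)\,\|r\|^2=\|r_0\|^2+\|w\|^2.\;}
\end{equation}
The left side is nonpositive, so $r_0=0$ and $w=0$. The first equality says that $u_0=\mu\ne0$. By the second, the trajectory with state $x_{k+1}-\lambda x_k$ and input $u_{k+1}-\lambda u_k$ has its first $N$ inputs equal to zero. Its first $N$ outputs vanish too, because $y_{0:N}=0$. Hence $x_1=\lambda x_0$ by \eqref{eq:O}. Together with $y_0=0$, this is \eqref{eq:zero} for the nonzero pair $(x_0,u_0)$.
\end{proof}

This completes the proof of the main result. We turn to its consequences.

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
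Lemmas~\ref{lem:fl} and~\ref{lem:silent}(b) give $(U_f-M_uU_p)\Pi=0$, and therefore $U_f=M_uU_p+M_yY$. By Lemma~\ref{lem:fl}, the true input thus obeys the recursion \eqref{eq:est}. The error $e_k:=\hat u_k-u_k$ consequently satisfies $e_k=M_ue_{k-N:k-1}$, that is, $e_{k-N+1:k}=Re_{k-N:k-1}$. Now (ii) follows from Theorem~\ref{thm:main}.

Exactness in (i) means $M_u=0$. In that case $R$ is nilpotent, so Theorem~\ref{thm:main} excludes nonzero invariant zeros.

Conversely, suppose there are none. By Lemma~\ref{lem:silent}(b) and (c), $R\Z\subseteq\Z$. An eigenvector $v\in\Z$ has $r=0$, so \eqref{eq:key} gives $r_0=0$ and $w=0$ for any value of $|\lambda|$. As above, its eigenvalue is an invariant zero, and hence equals $0$. So $R$ is nilpotent on $\Z$. By \eqref{eq:I}, the initial state of a silent trajectory determines its window linearly, so $\dim\Z\le n\le N$ and $R^N\Z=\{0\}$. The first block of $R^Nv$ is $M_uv$, so $M_u$ vanishes on $\Z$. It also vanishes on $\Z^\perp=\ker((U_p\Pi)^\dagger)$.
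\end{proof}

\begin{remark}\label{rem:bound}
Under the same hypotheses, an eigenvalue $\lambda$ of $R$ that is not an invariant zero satisfies $|\lambda|\le\cos\frac{\pi}{N+1}$. Indeed, $r\ne0$ in this case, as just seen. Taking the inner product of \eqref{eq:shift} with $r$ gives
\[
|\lambda|\,\|r\|^2\le\sum_{k=0}^{N-2}\|r_k\|\,\|r_{k+1}\|\le\cos\Big(\frac{\pi}{N+1}\Big)\|r\|^2 .
\]
The last step is classical: the $N\times N$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$ has eigenvalues $\cos\frac{j\pi}{N+1}$, $j=1,\dots,N$.
\end{remark}

\section{Examples}
\label{sec:examples}

By Lemma~\ref{lem:silent}(a) and (b), $M_u$ projects onto $\Z$ and returns the next input of the corresponding silent trajectory. Small cases can therefore be computed by hand. We assume persistently exciting data in both examples.

\textbf{An eigenvalue that is not a zero.}
Take $x_{k+1}=u_k$ and $y_k=u_k-ax_k$ with real $a\ne0$, and let $N=2$, $L=0$. The only invariant zero is $a$. The silent inputs $u_{0:2}$ are the multiples of $\col(1,a,a^2)$, so
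\[
M_u=\frac{a^2}{1+a^2}\begin{bmatrix}1&a\end{bmatrix}.
\]
The eigenvalues of $R$ are $a$ and $-a/(1+a^2)$. The second is always stable, and it attains the bound $1/2$ of Remark~\ref{rem:bound} at $a=\pm1$.

\textbf{A window that is too short.}
Take a minimal realization of
\[
G(z)=\col\Big(\frac{z^2+z-4}{z^2},\ \frac{z^2-z-4}{z^2-1}\Big).
\]
It is the parallel connection of two second-order systems, so $n=4$, and $D=\col(1,1)$ gives $L_0=0$. The numerators have no common root, so there are no invariant zeros.

Choose $N=2<n$ and $L=0$. Then \eqref{eq:O} and \eqref{eq:I} still hold, and so do Lemma~\ref{lem:silent}(a) and (b). The silent inputs are given by $u_2\pm u_1-4u_0=0$, so they are the multiples of $\col(1,0,4)$. Hence $M_u=[\,4\ \ 0\,]$, and $R$ has eigenvalues $\pm2$. What fails is Lemma~\ref{lem:silent}(c), since $\col(0,4)\notin\Z$. Thus a window long enough for \eqref{eq:O} and \eqref{eq:I} does not by itself give the conclusion of Theorem~\ref{thm:main}.

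\section{Conclusions and Future Work}
\label{sec:concl}

We proved the stability theorem of \cite{source} under its original assumptions by examining a single eigenvector. The least-squares residual of that vector is orthogonal to the silent inputs, and Pythagoras' theorem then forces any eigenvalue on or outside the unit circle to be an invariant zero. The argument relies on noise-free data. Whether \eqref{eq:key} has a useful perturbed form for noisy data is left open.

\section*{Usage of Generative AI}
This note, including its proofs, was produced by the AI system Claude.

\end{document}
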